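# One Safety Constraint Adds to the Sample Complexity of Reward-free RL, and Two Multiply It

Claude

*Autonomous unpublished manuscript*

## Abstract

In safe reward-free reinforcement learning (RF-RL), an agent explores under a safety constraint and must then return, for every reward, a near-optimal policy that is exactly feasible. Serving all rewards is known to cost a factor $S$, the number of states. Exact feasibility is known to cost a factor $1/\Delta^2$, where $\Delta$ is the safety margin. We determine how these costs combine in tabular MDPs when the constraints are fixed in advance. For one constraint imposed in both phases and small $\epsilon$, the minimax sample complexity is $\tilde\Theta(HSA(S+\Delta^{-2})/\epsilon^2)$, which improves the bound $\tilde O(HS^2A/(\epsilon^2\Delta^4))$ of Huang, Yang and Liang (2023). For two constraints it is $\tilde\Theta(HS^2A/(\epsilon^2\Delta^2))$. The lower bounds hold even for agents that explore unsafely, while the upper bounds are attained by Markov policies that, with high probability, never violate a constraint. The additive rate comes from a barrier planner whose slack in each constraint covers its own overfitting. Both rates extend, with one further factor that is also tight, to different constraints in exploration and planning.

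## 1 Introduction

In RF-RL, an agent explores an unknown environment once and then plans for arbitrary rewards (Jin et al., 2020). Huang et al. (2023) made both phases subject to safety constraints and proposed the SWEET algorithm. Its sample complexity has the same order as constraint-free RF-RL when the safety margin $\Delta$ is a constant. However, the bound grows as $\Delta^{-4}$, even when both phases share one constraint.

In many applications the rewards vary while the constraints stay put. A vehicle gets new destinations under the same collision budget, and a network gets new performance targets under the same power budget. Two costs are then unavoidable. Compared with the $HSA/\epsilon^2$ episodes needed for a single unconstrained task, serving all rewards costs a factor $S$ (Jin et al., 2020; Ridel & Cohen, 2026), and exact feasibility costs a factor $\Delta^{-2}$ (Vaswani et al., 2022).

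The standard planner estimates the cost of every candidate policy to accuracy $\epsilon\Delta$, and so pays the product of the two factors. *Is this product necessary, and does exploring safely add anything to it?*

**Main contributions.** For constraints shared by both phases, constant failure probability and small $\epsilon$, our answer is as follows, up to logarithmic factors.

| Constraints | Huang et al. (2023), upper bound | This work, upper and lower bound |
|---|---|---|
| One | $HS^2A/(\epsilon^2\Delta^4)$ | $HS^2A/\epsilon^2+HSA/(\epsilon^2\Delta^2)$ |
| Two or more | not treated | $HS^2A/(\epsilon^2\Delta^2)$ |

- First, we show that with one constraint the two factors add. Safety in both phases therefore costs only logarithmic factors as long as $\Delta\ge 1/\sqrt S$. The same holds for any fixed number of constraints that have a common minimizer.
- Second, we construct two fixed constraints for which the factors multiply, although either one alone has constant margin.
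- Third, we give one safe exploration procedure that attains both rates by solving a linear program per episode. The lower bounds also apply to unsafe agents, so safe exploration itself is free at leading order.
- Finally, we allow different constraints in the two phases. Both rates are then multiplied by a mismatch coefficient $\Gamma\in[1,1/\Delta]$, and this factor is tight.

## 2 Preliminaries and problem formulation

### 2.1 Episodic Markov decision processes

An MDP has $S$ states, $A$ actions, horizon $H$ and initial state $s_1$. A *cell* is a triple $x=(h,s,a)$, and $P_x$ is its unknown next-state distribution. A utility $u$ maps cells to $[0,1]$. As in Huang et al. (2023), all rewards and costs are *normalized*: they sum to at most $1$ along every possible trajectory.

For a kernel $R$ and a Markov policy $\pi$, let $d_R^\pi(x)$ be the probability of visiting $x$. The value is $V^\pi_{R,u}=\sum_x d^\pi_R(x)u(x)$, and $\mathbf V^\pi_{R,u}$ denotes the value function over all pairs $(h,s)$. We omit $R$ when $R=P$.

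The occupancy measures $d_R^\pi$ form a polytope. In particular, every mixture of Markov policies has an *equivalent* Markov policy under $R$, meaning one with the same occupancy measure (Altman, 1999, Theorem 6.1).

### 2.2 Safe reward-free RL with fixed constraints

A *system* $(c,\tau)$ is a finite list of costs $c_i$ and thresholds $\tau_i\in(0,1]$. A policy satisfies it if $V^\pi_{c_i}\le\tau_i$ for all $i$. Its *margin* is $\max_\pi\min_i(\tau_i-V^\pi_{c_i})$.

There is a known exploration system $(c,\tau)$ with margin $\Delta$, and a planning system $(c^*,\tau^*)$ with $m$ constraints. We call a policy *safe* if it satisfies the first and *feasible* if it satisfies the second. The planning system is fixed before exploration, but need not be revealed until planning.

**Assumption 1.** The agent knows $m$, a Markov policy $\pi^0$, and numbers $\kappa>0$, $\Delta_*>0$ and $\Gamma\ge1$ such that:

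1. $V^{\pi^0}_{c_i}\le\tau_i-\kappa$ for all $i$;
2. the planning system has margin at least $\Delta_*$;
3. every feasible $\pi$ has $V^\pi_{c_i}\le\tau_i+(\Gamma-1)\Delta$ for all $i$.

The first two conditions are those of Huang et al. (2023). The third always holds with $\Gamma=1/\Delta$, and it holds with $\Gamma=1$ when the two systems coincide.

Fix $\epsilon\in(0,1)$ and $\delta\in(0,1/8]$. An agent *succeeds* if, with probability at least $1-\delta$, every exploration policy is safe and, simultaneously for all rewards $r$, its output $\hat\pi_r$ is feasible and satisfies
$$V_r^{\hat\pi_r}\ge\max_{\pi\text{ feasible}}V_r^\pi-\epsilon .$$
The agent's random seed counts as part of its data. We write $\iota=\log(1/\delta)$. The notation $\tilde O$ hides logarithms of $\iota$ and of all parameters other than $\delta$.

## 3 The SUGAR framework

SUGAR stands for Safe Uncertainty-Guided exploration And baRrier planning. Like SWEET, it explores by maximizing an uncertainty measure over policies that are certified to be safe. Its uncertainty measure and its planner are different.

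### 3.1 Algorithm design

Add an absorbing state $\dagger$ at which all utilities vanish.

**Definition 1 (Killed models).** Given $\beta>0$ and a dataset with counts $n(x)$ and empirical distributions $\hat P_x$, let
$$b(x)=\frac{\beta}{n(x)+\beta},\qquad \tilde P_x=(1-b(x))\hat P_x+b(x)\mathbf 1_\dagger,\qquad \bar P_x=(1-b(x))P_x+b(x)\mathbf 1_\dagger,$$
where $\mathbf 1_\dagger$ is the point mass at $\dagger$. Tildes and bars mark quantities computed under $\tilde P$ and $\bar P$. The *killing probabilities* $\tilde K^\pi=\tilde V^\pi_b$ and $\bar K^\pi=\bar V^\pi_b$ are the probabilities of ending in $\dagger$.

Our uncertainty measure is $\tilde K^\pi$, which is linear in the occupancy measure $\tilde d^\pi$. The certified set is
$$\mathcal C=\{\pi^0\}\cup\{\pi: G_i^\pi\le\tau_i\ \ \forall i\},\qquad G_i^\pi=\tilde V^\pi_{c_i}+\frac{8\tilde K^\pi}{\kappa}+\frac\kappa8 .$$
Maximizing $\tilde K^\pi$ over $\mathcal C$ takes one linear program and a comparison with $\pi^0$.

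**Definition 2 (Aligned system).** A system is *aligned* if, under every kernel on the states and $\dagger$, a single Markov policy minimizes all of its costs from every $(h,s)$.

Every single constraint is aligned. So is any system in which each $(h,s)$ has an action whose costs are all zero.

**Definition 3 (Barrier policy).** Let $\zeta>0$, and let $\tau'$ be thresholds that some policy satisfies strictly under a kernel $R$. Let $q$ maximize
$$\langle q,r\rangle+\zeta\sum_{i=1}^m\log\big(\tau'_i-\langle q,c_i^*\rangle\big)$$
over the occupancy polytope of $R$. Put $\sigma_i=\tau_i'-\langle q,c^*_i\rangle$ and $\lambda_i=\zeta/\sigma_i$. The *barrier policy for $(R,\tau')$* chooses actions in proportion to $q(h,s,\cdot)$ wherever this vector is nonzero. Elsewhere it takes an optimal action for the utility $r-\sum_i\lambda_ic_i^*$ under $R$.

**Parameters.** Let $\eta=\epsilon\Delta_*/4$, $\zeta=\epsilon/(8m)$, and
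$$\ell=\Big\lceil\log\frac{15mHSAN_0}{\delta}\Big\rceil,\qquad L=S\log(N_0+1)+3\ell,\qquad\beta=400L .$$
The target uncertainty and the termination threshold are
$$U=\begin{cases}\min\Big\{\dfrac{\zeta^2}4,\dfrac{\Delta_*^2}{32},\dfrac{\eta^2L}{4\ell}\Big\}&\text{for aligned planning systems},\\[2mm] \eta^2/4&\text{for general ones},\end{cases}\qquad T=\frac{\min\{\kappa^2,U/\Gamma\}}{128}.$$
Here $N_0$ is the least positive integer with $N_0T>4\beta HSA\log(N_0+1)$. It exists because $\beta/T$ grows only logarithmically in $N_0$. In both cases $U\le\Delta_*^2/32$.

**Algorithm 1 (SUGAR).**

1. *First pass.* For $t=1,\dots,N_0$, build $\tilde P$ from the data so far and choose $\pi^{(t)}\in\arg\max_{\pi\in\mathcal C}\tilde K^\pi$. If $\tilde K^{\pi^{(t)}}\le T$, leave the loop. Otherwise execute $\pi^{(t)}$ once.
2. *Replay.* Let $n^{\rm I}(x)$ be the first-pass counts. Run each executed policy four more times. The final dataset consists of the first $(n^{\rm I}(x)-2\ell)_+$ replay transitions from each cell $x$. Declare failure if there are too few.
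3. *Planning.* Build $\tilde P$ from the final dataset and receive $r$. For an aligned system, output the barrier policy for $(\tilde P,\tau^*-\eta)$. For a general system, output a maximizer of $\tilde V_r^\pi$ subject to $\tilde V^\pi_{c_i^*}\le\tau_i^*-\eta$ for all $i$.

**Remark 1.** We avoid the truncated value function of SWEET because its concavity (Huang et al., 2023, Lemma 3) can fail for unnormalized utilities. Take two routes with utilities $1$ and $0$ that merge before a final choice between utilities $0$ and $1$. The policies that collect $(1,0)$ and $(0,1)$ both have truncated value $1$. The Markov equivalent of their even mixture has truncated value $\frac12\min\{1,\frac32\}+\frac12\cdot\frac12=\frac34$. No result of that paper is used in our proofs.

### 3.2 Theoretical analysis

**Theorem 1 (Safety and coverage).** *Under Assumption 1, with probability at least $1-\delta$, SUGAR completes exploration within $5N_0$ episodes and every episode is safe. Moreover, in the final model, $\tilde K^\pi\le U$ for every Markov policy that satisfies the planning system under $P$ or under $\tilde P$.*

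**Theorem 2 (Sample complexity).** *Let $B=HSA(S+\iota)(\kappa^{-2}+\Gamma\Delta_*^{-2})$, which does not depend on $\epsilon$. Under Assumption 1, SUGAR succeeds with the following numbers of episodes.*

*(i) For an aligned planning system, and in particular for $m=1$,*
$$\tilde O\Big(\frac{\Gamma HSA}{\epsilon^2}\Big(m^2(S+\iota)+\frac{\iota}{\Delta_*^2}\Big)+B\Big).$$

*(ii) For a general planning system,*
$$\tilde O\Big(\frac{\Gamma HSA\,(S+\iota)}{\epsilon^2\Delta_*^2}+B\Big).$$

The proofs are in Appendix A. We describe the idea behind (i) for $m=1$.

A small margin is harmful because the Lagrange multiplier $\lambda$ can be as large as $1/\Delta_*$, and a cost error is then magnified by $\lambda$. But a large multiplier also limits the influence of the reward. A policy that is optimal for $r-\lambda c^*$ has cost-to-go within $1/\lambda$ of the minimum cost-to-go $J$, at every state. Its cost-to-go therefore equals $J+f/\lambda$ with $0\le f\le1$.

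The function $J$ does not depend on $r$, so its contribution can be estimated to accuracy $\epsilon\Delta_*$ without a factor $S$. The function $f$ does depend on $r$, but accuracy $\zeta\asymp\epsilon$ suffices for it. The resulting cost error is $\zeta/\lambda$, which is exactly the slack $\sigma$ that the barrier policy leaves.

We note three special cases.

- *One constraint shared by both phases.* Here $\Gamma=1$ and $\Delta_*=\Delta\ge\kappa$. For constant $\delta$ the bound is $\tilde O\big(\frac{HS^2A}{\epsilon^2}+\frac{HSA}{\epsilon^2\Delta^2}+\frac{HS^2A}{\kappa^2}\big)$.
- *A menu of planning tasks.* By a union bound, (i) holds simultaneously for $M$ aligned systems satisfying Assumption 1, with $\iota+\log M$ in place of $\iota$.
- *A zero-cost action everywhere.* Then $J=0$ in every model, and the third entry in the definition of $U$ can be dropped. The leading term no longer involves $\Delta_*$.

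## 4 Lower bounds

### 4.1 Instance design

The skeleton combines the constructions of Jin et al. (2020) and Domingues et al. (2021), as in Ridel & Cohen (2026). The new ingredient is the pair of constraints placed on it.

Let $k$ be the largest power of two with $4k+2\le S$, and let $W=H-3-\log_2k$. The states are $s_1$, a waiting state, a sink, a complete binary tree with $k$ leaves, and $2k$ *outcome* states.

At $s_1$, action $1$ *stays out* and moves to the sink. Every other action *enters* and moves to the waiting state. There, action $1$ waits and the other actions move to the root, except that at step $W+1$ all actions move to the root. Inside the tree, action $1$ moves left and the others move right.

A reachable cell at a leaf is called a *site*. The set $\mathcal Z$ of sites has size $WkA$. From site $x$, the next state is outcome $j\in[2k]$ with probability
$$p_x(j)=\frac{1+\alpha v_x(j)}{2k},\qquad v_x=(\theta_x,-\theta_x),\quad\theta_x\in\{\pm1\}^k,$$
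where $\alpha\le1/2$ is known. Outcome states lead to the sink. Only $\theta=(\theta_x)_{x\in\mathcal Z}$ is unknown, and each entering episode samples exactly one site.

**Two opposed constraints.** Both thresholds are $1/2$, and the only nonzero costs are the following.

| Cell | $c_1^*$ | $c_2^*$ |
|---|---|---|
| Stay out | $1/2-\Delta_*$ | $1/2-\Delta_*$ |
| Outcome state, action $1$ | $3/4+\Delta_*$ | $1/4+\Delta_*$ |
| Outcome state, other actions | $1/4+\Delta_*$ | $3/4+\Delta_*$ |

Either constraint alone has margin at least $1/4-\Delta_*$. Together they have margin $\Delta_*$.

### 4.2 Theoretical analysis

**Theorem 3 (Lower bounds).** *Let $S\ge6$, $A\ge2$, $H\ge2\log_2S+2$, $\epsilon\le2^{-11}$, $\Delta_*\le2^{-7}$, $0<\kappa\le\Delta\le1$ and $1\le\Gamma\le1/\Delta$. Suppose that an agent uses at most $N$ episodes and succeeds on all instances with these parameters and $m$ planning constraints.*

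*(i) If $m=1$, then $N=\Omega\big(\frac{\Gamma HSA}{\epsilon^2}\big(S+\frac{\iota}{\Delta_*^2}\big)\big)$.*

*(ii) If $m\ge2$, then $N=\Omega\big(\frac{\Gamma HSA\,(S+\iota)}{\epsilon^2\Delta_*^2}\big)$.*

*This holds even if the planning system is revealed in advance and history-dependent policies are allowed. With $\Gamma=1$, both bounds hold for agents exempt from safe exploration, and on instances whose two systems coincide.*

The proof is in Appendix B. With the opposed constraints, a near-optimal policy is feasible only if it balances the two kinds of final action to within $O(\epsilon\Delta_*)$. Meanwhile, the reward dictates which outcomes should receive which action. A correct planner thus reveals the probability of a reward-chosen set of outcomes to accuracy $O(\epsilon\Delta_*)$, and this is enough to recover most of $\theta$.

When $\epsilon\le\min\{\kappa,\Delta_*\}$, the term $B$ in Theorem 2 is dominated by the leading term. In that range, Theorems 2 and 3 match up to logarithmic factors in $H$, $S$, $A$, $\epsilon$, $\iota$, $\Delta_*$ and $\Gamma$.

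## 5 Related works

**Reward-free reinforcement learning.** Jin et al. (2020) identified the extra factor $S$. After normalizing rewards, Ménard et al. (2021) obtained $\tilde O(HS^2A/\epsilon^2)$, and Ridel & Cohen (2026) proved a matching lower bound. The term $HS^2A/\epsilon^2$ in Theorem 3(i) is essentially theirs, and we reprove it to track $\Gamma$ and our normalization. Miryoosefi & Jin (2021) use reward-free oracles for constrained RL, with approximate feasibility and unrestricted exploration.

The closest work is Huang et al. (2023), whose leading term is $HSA(S+\iota)/(\epsilon^2\Delta^2\Delta_*^2)$. Their planning cost may depend on the data. Theorem 2(ii) also allows this, whereas Theorem 2(i) does not.

**Safe reinforcement learning.** For a single reward, Vaswani et al. (2022) established the inverse-square dependence on the margin, and Liu et al. (2025) treated online access. Our term $\iota/\Delta_*^2$ in Theorem 3 follows the same mechanism. Lu (2026) splits the sample complexity additively when a known factorization separates the dynamics that affect costs from the rest. Our split needs no such structure. Certified policy sets built around a baseline appear in Liu et al. (2021). For regret, Zuo & Stradi (2026) confine the baseline's slack to a lower-order term.

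**Techniques.** We use inverse-count uncertainty (Ménard et al., 2021), total-variance bounds (Azar et al., 2013), pseudo-counts on a fictitious state (Tiapkin et al., 2022), and subsampling for independence (Li et al., 2024). Splitting a value function into a reference and a small remainder is familiar from variance reduction (Sidford et al., 2018). The barrier's duality gap is classical (Boyd & Vandenberghe, 2004), and Usmanova et al. (2024) use barriers to keep iterates safe. To our knowledge, the cancellation of overfitting against barrier slack and the separation between one and two constraints are new.

## 6 Conclusion

With fixed constraints, the cost of serving all rewards and the cost of exact feasibility add for one constraint and multiply for two. Safe exploration changes neither leading term unless the planning constraints admit unsafe policies. We do not claim that the term $B$ or the factor $m^2$ in Theorem 2(i) is optimal, and we leave low-rank MDPs open.

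# Supplementary Material

## A Analysis of the SUGAR framework

All functions below are restricted to $\dagger$ and to the pairs $(h,s)$ that are reachable under $P$. Sampled transitions never leave this set. Hence normalized utilities have value functions in $[0,1]$ under each of $P$, $\tilde P$ and $\bar P$.

### A.1 Supporting lemmas

A *test function* is a sequence $f=(f_h)_{h\le H+1}$ with values in $[0,1]$ that vanishes at $\dagger$ and at step $H+1$. For $x=(h,s,a)$, let $R_xf$ and $\mathrm{Var}_{R_x}f$ be the mean and variance of $f_{h+1}$ under $R_x$.

A dataset is *good* if $\mathrm{KL}(\hat P_x\|P_x)\le L/n(x)$ whenever $n(x)\ge1$. A test function is *$L'$-accurate* if, whenever $n(x)\ge1$,
$$|(\hat P_x-P_x)f|\le2\sqrt{\frac{L'\,\mathrm{Var}_{R_x}f}{n(x)}}+\frac{L'}{n(x)}\qquad\text{for both }R=P\text{ and }R=\hat P.\tag{1}$$

For a good dataset, every test function is $L$-accurate. Indeed, the squared Hellinger distance $D^2=\sum(\sqrt p-\sqrt q)^2$ is symmetric and at most $\mathrm{KL}(p\|q)$. Apply the identity
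$$p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$$
to $f-qf$. Cauchy–Schwarz then gives $|pf-qf|\le2D\sqrt{\mathrm{Var}_qf}+D^2$.

Let $n_t(x)$ be the first-pass count before episode $t$, and let $\bar n_t(x)=\sum_{t'<t}d^{\pi^{(t')}}(x)$. Let $J_i$ and $\tilde J_i$ be the minimum cost-to-go functions of $c_i^*$ under $P$ and under the final $\tilde P$.

**Lemma 1 (Good event).** *With probability at least $1-\delta$:*

*(a) all first-pass datasets and the final dataset are good;*

*(b) $\bar n_t(x)/2-\ell\le n_t(x)\le2\bar n_t(x)+\ell$ for all $t$ and $x$;*

*(c) the replay supplies enough transitions;*

*(d) all $J_i$ and $\tilde J_i$ are $3\ell$-accurate for the final dataset.*

*Proof.* For each pass and each cell $x$, draw in advance an independent i.i.d. sequence from $P_x$, and let the $j$-th visit use its $j$-th entry. Define the final dataset from the replay sequences, whether or not (c) holds. Given the first pass, its counts are fixed and its cells are independent.

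(a) For $n\le N_0$ samples, the method of types gives
$$\Pr[\mathrm{KL}(\hat P_x\|P_x)>L/n]\le(n+1)^Se^{-L}\le e^{-\ell}$$
(Cover & Thomas, 2006, Theorem 11.2.1). We use this at most $N_0+1$ times per cell.

(b) A Bernoulli variable $Y$ with mean $p$ has $\mathbb Ee^Y\le e^{2p}$ and $\mathbb Ee^{-Y}\le e^{-p/2}$. So $e^{n_t-2\bar n_t}$ and $e^{\bar n_t/2-n_t}$ are supermartingales. By Ville's inequality, each ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

(c) Let $\bar n(x)$ be the last value of $\bar n_t(x)$. The replay count has conditional mean $4\bar n(x)$. As in (b), it is at least $2\bar n(x)-\ell$ except with probability $e^{-\ell}$. On (b), this is at least $n^{\rm I}(x)-2\ell$.

(d) Given the first pass, $J_{i,h+1}$ is fixed and $\tilde J_{i,h+1}$ depends only on samples from steps after $h$. Both are therefore independent of the samples at step $h$.

Consider $n$ i.i.d. variables in $[0,1]$. Except with probability $5e^{-\ell}$, their sample mean is within $\sqrt{2v\ell/n}+3\ell/n$ of the true mean, both when $v$ is the true variance and when it is the empirical variance. This combines Bernstein's inequality with Theorem 1 of Audibert et al. (2009). It implies (1) with $L'=3\ell$.

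The total failure probability is at most $HSA(N_0+4+10m)e^{-\ell}\le\delta$. ∎

Fix a Markov policy $\pi$. Call a test function *$R$-excessive* if $f_h(s)\ge\sum_a\pi_h(a|s)R_{(h,s,a)}f$ everywhere. A $P$-excessive function is also $\bar P$-excessive. For $Q\in\{\tilde P,\bar P\}$, let $Q'$ be the other of these two kernels, and define the seminorm
$$\mathcal E_Q(f)=\sum_xd_Q^\pi(x)\,|(\tilde P_x-\bar P_x)f| .$$

**Lemma 2 (Accumulated error).** *For a good dataset and either choice of $Q$:*

*(a) $\tilde K^\pi/2\le\bar K^\pi\le2\tilde K^\pi$;*

*(b) if $f$ is $Q'$-excessive, then $\mathcal E_Q(f)\le\sqrt{\tilde K^\pi}$;*

*(c) if $f$ is $3\ell$-accurate and is a difference of two $Q'$-excessive functions, then $\mathcal E_Q(f)\le\sqrt{\ell\tilde K^\pi/L}$.*

*Proof.* We use the identity $(1-b(x))/n(x)=b(x)/\beta$ for $n(x)\ge1$. When $n(x)=0$, the distributions $\tilde P_x$ and $\bar P_x$ coincide.

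By the chain rule, the KL divergence between the trajectory laws under $\tilde P$ and $\bar P$ is
$$\sum_x\tilde d^\pi(x)(1-b(x))\,\mathrm{KL}(\hat P_x\|P_x)\le\frac L\beta\tilde K^\pi=\frac{\tilde K^\pi}{400}.$$
Data processing and $D^2\le\mathrm{KL}$ give $(\sqrt{\tilde K^\pi}-\sqrt{\bar K^\pi})^2\le\tilde K^\pi/400$. This proves (a).

Next, let $f$ be $L'$-accurate with $L'\le L$, and write $e(x)=|(\tilde P_x-\bar P_x)f|$. Use (1) with $R=\hat P$ if $Q=\tilde P$, and with $R=P$ otherwise. Since $(1-b(x))\mathrm{Var}_{R_x}f\le\mathrm{Var}_{Q_x}f$,
$$e(x)\le2\sqrt{(L'/\beta)\,b(x)\,\mathrm{Var}_{Q_x}f}+(L'/\beta)\,b(x).$$
Put $\Sigma(f)=\sum_xd^\pi_Q(x)\mathrm{Var}_{Q_x}f$ and $\rho=(L'/\beta)V^\pi_{Q,b}\le1/400$. Cauchy–Schwarz yields
$$\mathcal E_Q(f)\le2\sqrt{\rho\,\Sigma(f)}+\rho.\tag{2}$$

Now let $f$ be $Q'$-excessive and put $w=1-f$. Writing $\mathbb E_a$ for the average over $a\sim\pi_h(\cdot|s)$, we have $w_h(s)\le\mathbb E_a[Q_xw+e(x)]$. Since $w$ takes values in $[0,1]$, this and Jensen's inequality give $w_h(s)^2\le\mathbb E_a[(Q_xw)^2+2e(x)]$. Therefore
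$$\mathbb E_a\mathrm{Var}_{Q_x}f\le\mathbb E_aQ_x(w^2)-w_h(s)^2+2\,\mathbb E_ae(x).$$
The first two terms on the right telescope along a trajectory of $Q$, so $\Sigma(f)\le1+2\mathcal E_Q(f)$. Combining this with (2) for $L'=L$ gives $\Sigma(f)\le1.005+0.2\sqrt{\Sigma(f)}$, and hence $\Sigma(f)\le2$.

A difference of two such functions has $\Sigma\le8$. In both (b) and (c), inequality (2) and part (a) now give
$$\mathcal E_Q(f)\le6\sqrt\rho\le0.43\sqrt{L'\tilde K^\pi/L}.$$
Take $L'=L$ for (b) and $L'=3\ell$ for (c). ∎

**Lemma 3 (Uniform and localized value error).** *For a good dataset, every Markov policy $\pi$ and every normalized $u$,*
$$|V_u^\pi-\tilde V_u^\pi|\le2\sqrt{\tilde K^\pi}.\tag{3}$$
*For the final dataset, on the event of Lemma 1, let $\mu>0$. If $\mathbf V^\pi_{c_i^*}-J_i\le\mu$ everywhere, or if $\tilde{\mathbf V}^\pi_{c^*_i}-\tilde J_i\le\mu$ everywhere, then*
$$|V^\pi_{c_i^*}-\tilde V^\pi_{c_i^*}|\le2\tilde K^\pi+\sqrt{\ell\tilde K^\pi/L}+\mu\sqrt{\tilde K^\pi}.\tag{4}$$

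*Proof.* For any two kernels, telescoping the Bellman equations gives
$$V^\pi_{R,u}-V^\pi_{R',u}=\sum_xd^\pi_{R'}(x)(R_x-R'_x)\mathbf V^\pi_{R,u}.$$
Also, $0\le(P_x-\bar P_x)\mathbf V_u^\pi\le b(x)$. Taking $(R,R')=(P,\tilde P)$ gives
$$|V_u^\pi-\tilde V_u^\pi|\le\tilde K^\pi+\mathcal E_{\tilde P}(\mathbf V_u^\pi).\tag{5}$$
Taking $(P,\bar P)$ and $(\tilde P,\bar P)$, and using Lemma 2(a), gives
$$|V_u^\pi-\tilde V_u^\pi|\le2\tilde K^\pi+\mathcal E_{\bar P}(\tilde{\mathbf V}_u^\pi).\tag{6}$$
Since $\mathbf V^\pi_u$ is $\bar P$-excessive, (3) follows from (5) and Lemma 2(b).

For (4), let $u=c_i^*$ and suppose first that $g=\mathbf V_u^\pi-J_i\le\mu$. The Bellman equation for $\mathbf V_u^\pi$ and the inequality $J_{i,h}(s)\le u(x)+P_xJ_i$ show that $g$ is $P$-excessive. So is $g/\mu$, which takes values in $[0,1]$. Moreover, $J_i=\mathbf V^\pi_u-g$ is a difference of two $P$-excessive functions. By Lemma 2,
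$$\mathcal E_{\tilde P}(\mathbf V_u^\pi)\le\mathcal E_{\tilde P}(J_i)+\mu\,\mathcal E_{\tilde P}(g/\mu)\le\sqrt{\ell\tilde K^\pi/L}+\mu\sqrt{\tilde K^\pi},$$
and (5) gives (4).

In the second case, $\tilde{\mathbf V}^\pi_u$ and $\tilde{\mathbf V}^\pi_u-\tilde J_i$ are $\tilde P$-excessive. The same argument bounds $\mathcal E_{\bar P}(\tilde{\mathbf V}^\pi_u)$, and (6) gives (4). ∎

**Lemma 4 (Barrier policy).** *Let the planning system be aligned, let $R\in\{P,\tilde P\}$, and let $\pi$ be the barrier policy for $(R,\tau')$, with slacks $\sigma_i$.*

*(a) Every $\pi'$ with $V^{\pi'}_{R,c_i^*}\le\tau_i'$ for all $i$ has $V^{\pi'}_{R,r}\le V^\pi_{R,r}+m\zeta$.*

*(b) If $J_{R,i}$ is the minimum cost-to-go of $c_i^*$ under $R$, then $\mathbf V^\pi_{R,c_i^*}-J_{R,i}\le\sigma_i/\zeta$ everywhere.*

*Proof.* By first-order optimality, $q=d_R^\pi$ maximizes $\langle\,\cdot\,,r-\sum_i\lambda_ic_i^*\rangle$ over the polytope. Hence $V^{\pi'}_{R,r}-V^\pi_{R,r}\le\sum_i\lambda_i\sigma_i=m\zeta$, which is (a).

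An optimal occupancy measure puts mass only on optimal actions. By Definition 3, $\pi$ is therefore optimal for $r-\sum_i\lambda_ic_i^*$ from every $(h,s)$. Compare it with the common minimizer of the costs, whose reward is nonnegative. This gives, pointwise,
$$\sum_i\lambda_i\big(\mathbf V^\pi_{R,c_i^*}-J_{R,i}\big)\le\mathbf V^\pi_{R,r}\le1 .$$
Every summand is nonnegative and $1/\lambda_i=\sigma_i/\zeta$, so (b) follows. ∎

### A.2 Proof of Theorem 1

We work on the event of Lemma 1.

**Step 1: Safety.** By (3) and the inequality $2\sqrt K\le\kappa/8+8K/\kappa$,
$$V^\pi_{c_i}\le G_i^\pi\le V^\pi_{c_i}+\frac{16\tilde K^\pi}\kappa+\frac\kappa4.\tag{7}$$
So every member of $\mathcal C$ is safe. The replay uses the same policies as the first pass.

**Step 2: Termination.** By Lemma 2(a) and $\bar d^\pi\le d^\pi$, each executed episode $t$ satisfies
$$T<\tilde K^{\pi^{(t)}}\le2\sum_x\frac{\beta\,d^{\pi^{(t)}}(x)}{n_t(x)+\beta}\le4\beta\sum_x\frac{\bar n_{t+1}(x)-\bar n_t(x)}{1+\bar n_{t+1}(x)}.$$
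The last inequality uses Lemma 1(b) and $\beta\ge\ell+1$. The right-hand sides sum over $t$ to at most $4\beta HSA\log(N_0+1)<N_0T$. Hence the loop ends through its termination test, and at most $5N_0$ episodes are used in total.

**Step 3: Policies feasible under $P$.** Consider the model at termination, where $\tilde K^\pi\le T$ on $\mathcal C$. We claim that any mixture of Markov policies whose true costs are at most $\tau_i-\kappa/2$ has average $\tilde K$ at most $2T$.

Suppose not. Since $\tilde K^{\pi^0}\le T$, mixing further with $\pi^0$ produces such a mixture with average $\tilde K$ exactly $2T$. Let $\pi$ be its equivalent Markov policy under $\tilde P$. As $G_i$ is affine in the occupancy measure, averaging (7) over the mixture gives
$$G_i^\pi\le\tau_i-\frac\kappa2+\frac{32T}{\kappa}+\frac\kappa4\le\tau_i .$$
Then $\pi\in\mathcal C$ and $\tilde K^\pi=2T$, a contradiction.

Now let $\pi$ be feasible. Give it weight $1/(2\Gamma)$, and give the remaining weight to a policy that attains the exploration margin $\Delta$. By Assumption 1, this mixture has costs at most $\tau_i-\Delta/2\le\tau_i-\kappa/2$. The claim gives $\tilde K^\pi\le4\Gamma T\le U/32$, and hence $\bar K^\pi\le U/16$ for the first-pass counts.

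Passing to the final counts increases each $b(x)$ by a factor between $1$ and $2$, because $2\ell\le\beta$. This can only decrease $\bar d^\pi$, so now $\bar K^\pi\le U/8$. By Lemma 2(a), in the final model,
$$\tilde K^\pi\le U/4\qquad\text{for every feasible Markov policy }\pi.\tag{8}$$

**Step 4: Policies feasible under $\tilde P$.** Let $\pi^{\rm s}$ attain the planning margin. By (3), (8) and $U\le\Delta_*^2/32$,
$$\tilde V^{\pi^{\rm s}}_{c_i^*}\le\tau_i^*-\Delta_*/2\qquad\text{for all }i.\tag{9}$$
Suppose that $\pi$ satisfies the planning system under $\tilde P$ and that $\tilde K^\pi>U$. Then some mixture of $\pi$ and $\pi^{\rm s}$, with weight at most $1/2$ on $\pi$, has $\tilde K=U/2$. By (3) and (9), its equivalent Markov policy under $\tilde P$ has true costs at most
$$\tau_i^*-\Delta_*/4+\sqrt{2U}\le\tau_i^* .$$
That policy is feasible, which contradicts (8). ∎

### A.3 Proof of Theorem 2

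We remain on the event of Lemma 1, which does not involve the reward. Fix $r$, and let $F$ be the optimal feasible value. Mixing an optimal policy with $\pi^{\rm s}$, with weight $\epsilon/2=2\eta/\Delta_*$ on the latter, shows that
$$\max\{V_r^\pi:V^\pi_{c_i^*}\le\tau_i^*-2\eta\ \ \forall i\}\ge F-\epsilon/2.\tag{10}$$

**Step 1: Feasibility for aligned systems.** The choice of $U$ ensures that
$$2\sqrt U\le\zeta,\qquad\sqrt{\ell U/L}\le\eta/2,\qquad2U\le\zeta\Delta_*/\sqrt{32}\le\eta/2 .$$
So whenever $\tilde K^\pi\le U$ and (4) applies with $\mu=\sigma/\zeta$, it gives
$$|V^\pi_{c_i^*}-\tilde V^\pi_{c_i^*}|\le\eta+\sigma.\tag{11}$$

The output $\hat\pi$ is well defined by (9). It satisfies $\tilde V^{\hat\pi}_{c_i^*}=\tau^*_i-\eta-\sigma_i$, so $\tilde K^{\hat\pi}\le U$ by Theorem 1. Lemma 4(b) and (11) now give $V^{\hat\pi}_{c_i^*}\le\tau_i^*$.

**Step 2: Optimality for aligned systems.** Let $\pi'$ be the barrier policy for $(P,\tau^*-2\eta)$, which exists because $2\eta<\Delta_*$. Let $\sigma_i'$ be its slacks. It is feasible, so $\tilde K^{\pi'}\le U$. By Lemma 4(b) and (11),
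$$\tilde V^{\pi'}_{c_i^*}\le(\tau_i^*-2\eta-\sigma_i')+\eta+\sigma_i'=\tau_i^*-\eta .$$
Apply in turn (3), Lemma 4(a) under $\tilde P$, (3) again, and Lemma 4(a) under $P$ together with (10):
$$V_r^{\hat\pi}\ge\tilde V_r^{\hat\pi}-\zeta\ge\tilde V_r^{\pi'}-(m+1)\zeta\ge V_r^{\pi'}-(m+2)\zeta\ge F-\frac\epsilon2-(2m+2)\zeta\ge F-\epsilon .$$

**Step 3: General systems.** Here $2\sqrt U=\eta$. By Theorem 1 and (3), all normalized utilities are estimated within $\eta$ for every policy that satisfies the planning system under $P$ or $\tilde P$. Hence the maximizer in (10) satisfies the constraints of the planner's linear program, and the program's solution is feasible. Its true value is at least $F-\epsilon/2-2\eta\ge F-\epsilon$. This step does not use Lemma 1(d), so it also covers planning systems chosen after seeing the data.

**Step 4: Sample complexity.** By the definition of $N_0$,
$$5N_0=\tilde O\big(HSA\,L\,(\kappa^{-2}+\Gamma/U)\big),\qquad L=\tilde O(S+\iota),\qquad\ell=\tilde O(\iota).$$
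For aligned systems, $L/U=O\big(m^2L/\epsilon^2+L/\Delta_*^2+\ell/(\epsilon\Delta_*)^2\big)$. For general systems, $L/U=O\big(L/(\epsilon\Delta_*)^2\big)$. Substituting proves (i) and (ii). ∎

## B Analysis of the lower bounds

Under the hypotheses of Theorem 3, $k\ge S/12$ and $W\ge H/2$. Hence $|\mathcal Z|\ge HSA/24$.

For any policy, let $y_x$ be its probability of visiting site $x$, and let $y=\sum_xy_x$. Let $\xi_x(j)\in[-1,1]$ be the probability of action $1$ minus the probability of the other actions, given site $x$ and outcome $j$. None of these quantities depends on $\theta$.

The agent's data determine a *planner*, that is, a map from rewards to policies. We call it *correct for $\theta$* if all its outputs are feasible and $\epsilon$-optimal under $\theta$. Let $N_{\rm in}$ be the maximum over $\theta$ of the expected number of entering episodes. For two parameters $\theta$ and $\theta'$, let $\phi_x$ be the fraction of coordinates in which $\theta_x$ and $\theta'_x$ differ.

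### B.1 Supporting lemma

The following is Assouad's argument under adaptive sampling.

**Lemma 5.** *Suppose that a planner can be correct for both $\theta$ and $\theta'$ only if $\phi_x\le1/8$ for all $x$. If under every $\theta$ the agent's planner is correct with probability at least $7/8$, then $N_{\rm in}\ge k|\mathcal Z|/(8\alpha^2)$.*

*Proof.* Let $\hat\theta$ be the first parameter, in a fixed order, for which the planner is correct, and let it be arbitrary if there is none. Under every $\theta$, the expected fraction of wrong coordinates of $\hat\theta$ is at most $1/8+1/8=1/4$.

Flipping one coordinate of $\theta_x$ changes $p_x$ by KL divergence $\frac\alpha k\log\frac{1+\alpha}{1-\alpha}\le4\alpha^2/k$. By the chain rule, the two laws of the data then have divergence at most $4\alpha^2\,\mathbb E_\theta[n(x)]/k$, where $n(x)$ counts the visits to $x$.

Average over $\theta$ and over the flipped coordinate. By the Pinsker and Jensen inequalities, the average total variation distance between the two laws is at most $\sqrt{2\alpha^2N_{\rm in}/(k|\mathcal Z|)}$. The two error probabilities of any test sum to at least one minus the total variation distance. Therefore
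$$\frac14\ge\frac12\Big(1-\sqrt{\frac{2\alpha^2N_{\rm in}}{k|\mathcal Z|}}\Big),$$
which rearranges to the claim. ∎

### B.2 Proof of Theorem 3

Steps 1–3 bound $N_{\rm in}$ without using safe exploration. Step 4 converts these bounds into bounds on $N$.

**Step 1: Two constraints force $N_{\rm in}=\Omega(HS^2A/(\epsilon\Delta_*)^2)$.** Use the opposed constraints of Section 4.1, with $\alpha=2^{10}\epsilon\Delta_*\le8\epsilon$. Let $z_\theta=\sum_xy_x\langle p_x,\xi_x\rangle$. The two expected costs are $\frac12+(2y-1)\Delta_*\pm z_\theta/4$. So the margin is $\Delta_*$, and a policy is feasible exactly when
$$|z_\theta|\le4\Delta_*(1-2y).\tag{12}$$

Suppose that a planner is correct for both $\theta$ and $\theta'$, and fix a site $x$. Consider the following reward. It pays $1/2$ at site $x$. At outcome $j$, it pays $1/2$ for action $1$ if $v_x(j)=1$, and $1/2$ for any other action if $v_x(j)=-1$.

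Under $\theta$, take the policy with $y=y_x=1/2$ and
$$\xi_x(j)=\begin{cases}(1-\alpha)/(1+\alpha)&\text{if }v_x(j)=1,\\-1&\text{if }v_x(j)=-1.\end{cases}$$
It has $z_\theta=0$, so it is feasible, and its value is $\frac12-\frac\alpha8\ge\frac12-\epsilon$. The planner's output for this reward therefore has value at least $\frac12-2\epsilon$ under $\theta$.

From now on, $y$ and $\xi$ refer to that output. Under $\theta$, the probability that it visits $x$ and then takes an unrewarded action is
$$\omega=\frac{y_x}2\sum_jp_x(j)\,|\xi_x(j)-v_x(j)| .$$
Its value is at most $(y_x+y-\omega)/2$, and (12) gives $y_x\le y\le1/2$. Hence
$$y\ge\tfrac12-2\epsilon,\qquad y_x\ge\tfrac12-4\epsilon\ge\tfrac14,\qquad y-y_x\le4\epsilon,\qquad\omega\le4\epsilon .$$
The output is feasible under both parameters, so (12) gives
$$z_\theta-z_{\theta'}\le32\epsilon\Delta_*=\alpha/32.\tag{13}$$

We next bound this difference from below. Write $p'$ for the distributions under $\theta'$. At site $x$, we have $\langle p_x-p'_x,v_x\rangle=2\alpha\phi_x$ and $|p_x(j)-p'_x(j)|\le\alpha/k\le4\alpha p_x(j)$. At every other site, the two distributions differ by at most $2\alpha$ in $\ell_1$. Therefore
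$$z_\theta-z_{\theta'}\ge2\alpha\phi_xy_x-8\alpha\omega-2\alpha(y-y_x)\ge\alpha\Big(\frac{\phi_x}2-40\epsilon\Big).$$
Together with (13), this gives $\phi_x\le\frac1{16}+80\epsilon\le\frac18$. Since $x$ was arbitrary, Lemma 5 proves the claim.

**Step 2: One constraint forces $N_{\rm in}=\Omega(HS^2A/\epsilon^2)$.** Take $c^*=0$, $\tau^*=\Delta_*$ and $\alpha=64\epsilon$. Suppose that a planner is correct for $\theta$ and $\theta'$. Fix $x$ and let $\psi=(v_x-v_x')/2$. Let the reward be $3/4$ for staying out, $1/2$ at site $x$, and $(1+\psi(j))/4$ at outcome $j$.

Visiting $x$ is worth $\frac34+\frac{\alpha\phi_x}4$ under $\theta$ and $\frac34-\frac{\alpha\phi_x}4$ under $\theta'$. Every other site is worth at most $1/2$. So the output loses at least $(1-y_x)\alpha\phi_x/4$ under $\theta$, and at least $y_x\alpha\phi_x/4$ under $\theta'$. Adding the two gives $\alpha\phi_x/4\le2\epsilon$, that is, $\phi_x\le1/8$. Lemma 5 proves the claim.

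**Step 3: One constraint forces $N_{\rm in}=\Omega(HSA\,\iota/(\epsilon\Delta_*)^2)$.** Let staying out cost $\frac12-\Delta_*$. Let outcomes $j\le k$ cost $\frac34+\Delta_*$, and let outcomes $j>k$ cost $\frac14+\Delta_*$. Set $\tau^*=1/2$ and $\alpha=16\epsilon\Delta_*$.

Consider parameters in which all coordinates of $\theta_x$ equal one sign $\nu_x$. The margin is $\Delta_*$, and feasibility means
$$\sum_xy_x(2+4\epsilon\nu_x)\le1 .$$
Take the reward that pays $1$ at site $x$ only. If all signs are $+1$, feasibility forces $y_x<1/2$. If only $\nu_x$ is $-1$, the optimal value is $1/(2-4\epsilon)\ge\frac12+\epsilon$, so a correct output has $y_x\ge1/2$.

The planner thus distinguishes these two instances with both error probabilities at most $\delta$. The divergence between the two laws of the data is at most $4\alpha^2\,\mathbb E[n(x)]$, where the expectation is under the all-plus instance. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$. Hence
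$$4\alpha^2\,\mathbb E[n(x)]\ge\log\frac1{4\delta}\ge\frac\iota3 .$$
Summing over $x\in\mathcal Z$ proves the claim.

**Step 4: From entries to episodes.** Clearly $N\ge N_{\rm in}$. In each family above, staying out has slack $\Delta_*$ in every planning constraint. The planning system can therefore serve as the exploration system, with $\kappa=\Delta=\Delta_*$ and $\Gamma=1$. This covers coinciding systems and agents exempt from safe exploration.

For general $\Gamma$, use one exploration constraint that charges $\Gamma\Delta$ for entering and has threshold $\Delta$. Let $\pi^0$ stay out. Then Assumption 1 holds, the exploration margin is $\Delta$, and a policy is safe exactly when $y\le1/\Gamma$.

This condition does not depend on $\theta$. We may therefore halt the agent just before its first unsafe episode, without affecting any run on which it succeeds. The halted agent has $N_{\rm in}\le N/\Gamma$.

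Steps 2 and 3 now give (i). Steps 1 and 3 give (ii), after repeating a constraint so that there are exactly $m$ of them. ∎
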